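\documentclass[11pt,a4paper]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{times}
\usepackage{amssymb}

\newtheorem{thr}{\quad Theorem}
\newtheorem{lem}{\quad Lemma}
\newtheorem{cor}{\quad Corollary}
\newtheorem{defin}{\quad Definition}
\newtheorem{que}{\quad Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\cod}{cod}
\DeclareMathOperator{\ord}{ord}


\title{The Upper Bound Conjecture for Separating Cyclic Reed-Solomon Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
A code of length $n$ and minimum distance $d>n(1-\frac{1}{w_1w_2})$ is $(w_1,w_2)$-separating.
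The Upper Bound Conjecture asserts the converse for Reed-Solomon codes of length $q-1$. We ask
for which $n$ the converse holds for Reed-Solomon codes evaluated at the $n$th roots of unity.
We answer this for fixed $w_1,w_2\geq 2$ and large $n$, assuming that these roots generate a
field with more than $n^{Cn}$ elements, where $C$ is a suitable constant. The converse then holds
if and only if $w_1w_2$ divides $n$, and for all other lengths it fails by a positive fraction of
$n$. If moreover $n$ has no small prime factor, the largest separating rate over such fields
approaches $\frac{1}{w_1+w_2-1}$. Analogous results hold for the identifiable parent property.
The case $n=q-1$ is not covered.

\bigskip

\end{abstract}

%
%
\section{Introduction}

Let $\F_q$ be a finite field of characteristic $p$, let $\alpha\in\F_q$ have multiplicative order
$n>1$, and let $q_0$ be the size of the subfield $\F_p(\alpha)$. For $1\leq k\leq n$ the
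\textit{cyclic Reed-Solomon code} of dimension $k$ is
\begin{equation*}
RS_k(\alpha):=\{(f(1),f(\alpha),\dots,f(\alpha^{n-1})) \mid f\in\F_q[x],\ \deg f<k\}.
\end{equation*}
Its minimum distance is $n-k+1$. A word $y$ is a \textit{descendant} of a set $U$ of codewords
if in each coordinate $y$ agrees with some member of $U$.

\begin{defin}
A code is $(w_1,w_2)$-separating if two disjoint sets of at most $w_1$ and at most $w_2$
codewords never have a common descendant.
\end{defin}

\begin{defin}
A parent set of a word $y$ is a set of at most $w$ codewords having $y$ as a descendant. A code
is $w$-IPP (has the identifiable parent property) if, whenever a word has parent sets, some
codeword lies in all of them.
\end{defin}

Both properties follow from a large minimum distance. In terms of $k$ the criterion reads as
follows.

\begin{thr}\label{t:dist}
(See \cite{stad}, and Theorems 1 and 2 in \cite{kim}) The code $RS_k(\alpha)$ is
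$(w_1,w_2)$-separating if $k-1<\frac{n}{w_1w_2}$, and it is $w$-IPP if $k-1<\frac{n}{w^2}$.
\end{thr}

Silverberg, Staddon and Walker \cite{sil} asked whether the second condition is also necessary
for Reed-Solomon codes. Kim, Sin and Song \cite{kim} call the necessity of the first one, for
$n=q-1$, the Upper Bound Conjecture. It is proved in \cite{fer, kim, mor, urr} under various
arithmetic assumptions, mostly by means of subgroups of the field. One of these arguments uses
nothing but the cyclic group of evaluation points, so it applies to every $n$.

\begin{thr}\label{t:div}
(For $n=q-1$, Corollary 1 in \cite{kim}; see also \cite{fer, urr}) If $w_1w_2\mid n$ and
$k-1\geq\frac{n}{w_1w_2}$, then $RS_k(\alpha)$ is not $(w_1,w_2)$-separating.
\end{thr}

Indeed, put $f=x^{n/(w_1w_2)}$ and $\gamma=f(\alpha)$. The constants $\gamma^{aw_2}$
$(0\leq a<w_1)$ and the polynomials $\gamma^{-b}f$ $(0\leq b<w_2)$ have a common descendant.
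One may wonder whether the divisibility is only a convenience of this construction.

\begin{que}
For which lengths $n$ are the conditions of Theorem \ref{t:dist} necessary? How large can the
dimension of a separating code $RS_k(\alpha)$ be when $n$ has no small divisor other than $1$?
\end{que}

We answer Question 1 for fixed $w_1,w_2\geq2$, large $n$ and $q_0>n^{Cn}$, with a suitable
constant $C$. First, we show that the lengths in Theorem \ref{t:div} are the only ones for which
the condition is necessary. For every other length, separation persists up to a rate
$\frac{1}{w_1w_2}+c$, where $c>0$ does not depend on $n$. Secondly, if $n$ has no small prime
factor, then separation persists up to rate $\frac{1}{w_1+w_2-1}-\varepsilon$, which is optimal
up to $\varepsilon$. In this second result $C$ and the meaning of ``small'' depend on
$\varepsilon$. Both results have counterparts for IPP codes.

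The closest earlier work beyond the distance criterion concerns list decoding. It bounds the
agreements of several codewords with one word, in the form of Theorem \ref{t:rough} below.
Brakensiek, Gopi and Makam \cite{bgm} treat generic evaluation points. Yuan and Zhu \cite{yz}
treat explicit sets, such as progressions generated by a primitive element that fill a limited
part of $\F_p^*$, over fields of linear size, which are far smaller than ours. These results do
not address Question 1. For a whole subgroup the bound may be false, by Theorem \ref{t:div}, so
a proof has to detect the divisors of $n$.

We detect them with a periodicity theorem for stationary random holomorphic curves. It is in
the spirit of Szeg\H{o}'s theorem on power series with finitely many distinct coefficients, and of
the theorem of Borichev, Sodin and Weiss \cite{bsw} that a finitely valued stationary process
with a spectral gap is periodic. The choice of an extremal curve and Lemma \ref{l:gap} imitate
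the maximal destabilizing subbundle of Harder and Narasimhan \cite{hn}. A submodule of this kind
and its minors are also central in \cite{yz}.

%
%
\section{Main Results}

\subsection{Bounds for Separating Cyclic Reed-Solomon Codes}

The first result is a converse of Theorem \ref{t:div}.

\begin{thr}\label{t:main}
For $w_1,w_2\geq2$ there is $c=c(w_1,w_2)>0$ with the following property. Suppose that
$w_1w_2\nmid n$ and $q_0>n^{n/c}$. If
\begin{equation*}
k-1<\Big(\frac{1}{w_1w_2}+c\Big)n,
\end{equation*}
then $RS_k(\alpha)$ is $(w_1,w_2)$-separating. If in addition $w_1=w_2=w$, it is $w$-IPP.
\end{thr}

Recall that $w$-IPP implies $(w,w)$-separation. So for $n\geq1/c$ and $q_0>n^{n/c}$, the two
conditions of Theorem \ref{t:dist} are necessary exactly when $w_1w_2\mid n$ and when
$w^2\mid n$, respectively.

Some assumption on the field is needed, as the additive constructions of \cite{kim, mor} show.
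Let $q=2^e\geq4$ and $n=q-1$. An additive polynomial $f$ of degree $q/4$ with $q/4$ roots in
$\F_q$ has image $\{0,a,b,a+b\}$, so $\{0,a\}$ and $\{f,f+b\}$ have a common descendant,
although $n$ is odd.

The second result concerns lengths without small prime factors. We write $x_+=\max(x,0)$.

\begin{thr}\label{t:rough}
For $t\geq2$ and $\varepsilon>0$ there is $p_0=p_0(t,\varepsilon)$ with the following property.
Suppose that $n$ has no prime factor below $p_0$ and that $q_0>n^{2tn/\varepsilon}$. Let
$f_1,\dots,f_s\in\F_q[x]$ be distinct polynomials of degree less than $k$, where
$2\leq s\leq t$. For a word $y$ put $I_j=\{a\mid f_a(\alpha^j)=y_j\}$. Then
\begin{equation*}
\sum_{j=0}^{n-1}(|I_j|-1)_+<(s-1)(k+\varepsilon n).
\end{equation*}
\end{thr}

\begin{cor}\label{c:rough}
Let $n$ and $q_0$ be as in Theorem \ref{t:rough}, with $p_0(t,\varepsilon)$ large enough. If
$t=w_1+w_2$, then $RS_k(\alpha)$ is $(w_1,w_2)$-separating for
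$k\leq(\frac{1}{t-1}-\varepsilon)n$, and is not for $k>\lceil\frac{n}{t-1}\rceil$. The same two
statements hold for $w$-IPP with $t=\lfloor(w+2)^2/4\rfloor$.
\end{cor}

The proofs go as follows. A failure of separation is a vector of polynomials whose value at each
evaluation point lies in a prescribed subspace. We lift it to $\C$, take a random Galois
conjugate, and let $n\to\infty$ while rescaling the roots of unity to the integers. The limit is
a stationary random holomorphic curve. Sections 2.2 and 2.3 show that a suitable extremal curve
is periodic. Section 2.4 relates periods to divisors of $n$, and Sections 2.5 and 2.6 return to
codes.

%
%
\subsection{Holomorphic Curves and Their Cost}

Fix $r\geq1$ and a finite family $\cH$ of subspaces of $\C^r$. A \textit{pattern} is an element
$\omega=(\omega_j)$ of $\cH^{\Z}$. For subspaces $W,H$ put
$\cod(W,H)=\dim W-\dim(W\cap H)$. Let $D_R=\{|z|<R\}$, and normalize the Laplacian so that
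$\Delta\log|z|$ is the unit mass $\delta_0$. Jensen's formula says that the means of a
difference $u$ of subharmonic functions over $|z|=R$ and over $|z|=1$ differ by
$\int_1^R(\Delta u)(D_\rho)\,d\rho/\rho$.

Let $E$ be a tensor product of exterior powers of $\C^r$. Linear maps of $\C^r$ act on $E$, and
every Hermitian inner product on $\C^r$ induces a norm on $E$. We use the standard one unless we
say otherwise. A \textit{curve} is a holomorphic map $F:\C\to\mathbb{P}(E)$. A nonzero
meromorphic $f:\C\to E$ defines a curve, and every curve has an entire lift without zeros. The
Grassmannian $\Gr_i$ of $i$-dimensional subspaces lies in $\mathbb{P}(\Lambda^i\C^r)$.

Given $\omega$ and $j\in\Z$, let $A_j(z)$ act as the identity on $\omega_j$ and as $(z-j)^{-1}$
on $\omega_j^\perp$. For $a\notin\Z$ let $A_a$ be the identity. The order of a vector is the
least order of its coordinates. Define
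\begin{equation*}
\lambda_\omega(f)=\Delta\log\|f\|-\sum_{a\in\C}\ord_a(A_af)\,\delta_a,\qquad
h_R(f)=\int_1^R\lambda_\omega(f)(D_\rho)\frac{d\rho}{\rho}.
\end{equation*}
These do not change when $f$ is multiplied by a nonzero meromorphic function, so they depend
only on the curve $F$. With an entire lift $f$ without zeros we get
\begin{equation*}
\lambda_\omega(F)=\mu_F+\sum_{j\in\Z}c_j(F)\delta_j,\qquad
\mu_F=\Delta\log\|f\|\geq0,\quad c_j(F)=-\ord_j(A_jf).
\end{equation*}
Here $c_j(F)\geq0$ because $A_j^{-1}$ is holomorphic, and $c_j(F)$ is bounded in terms of $E$.

\begin{lem}\label{l:basic}
(1) $\lambda_\omega(f_1\otimes f_2)=\lambda_\omega(f_1)+\lambda_\omega(f_2)$.

(2) For a curve $V$ in $\Gr_i$ we have $c_j(V)=\cod(V(j),\omega_j)$.

(3) Suppose that, for all $z$ outside a discrete set, $\|f_1(z)\|\leq C\|f_2(z)\|$ holds for
every inner product on $\C^r$. Then
\begin{equation*}
\Delta\log\frac{\|f_1\|}{\|f_2\|}\geq\lambda_\omega(f_1)-\lambda_\omega(f_2)
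\quad\textnormal{and}\quad h_R(f_1)\leq h_R(f_2)+O(1).
\end{equation*}
\end{lem}

\textit{Proof.} Part (1) holds because norms multiply.

For (2), put $b=\cod(V(j),\omega_j)$. Take a holomorphic frame $e_1,\dots,e_i$ of $V$ near $j$
such that $e_{b+1}(j),\dots,e_i(j)$ span $V(j)\cap\omega_j$. The vectors $(z-j)A_je_a$
$(a\leq b)$ and $A_je_a$ $(a>b)$ are holomorphic at $j$. At $z=j$ the first group is independent
and lies in $\omega_j^\perp$, and the second has independent projections to $\omega_j$. So their
wedge product does not vanish at $j$, which gives $c_j(V)=b$.

For (3), apply the hypothesis to the norm $x\mapsto\|A_a(z)x\|$ and let $z\to a$. This gives
$\ord_a(A_af_1)\geq\ord_a(A_af_2)$, hence the first inequality. The second follows by Jensen's
formula, since $\log(\|f_1\|/\|f_2\|)$ is bounded above. $\Box$

\smallskip
Let $Y\subset\mathbb{P}(E)$ be compact and nonempty. Let $X(Y)$ be the set of triples
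$(\omega,F,\lambda)$, where $\omega$ is a pattern, $F$ is a curve with values in $Y$, and
$\lambda\geq\lambda_\omega(F)$ is a locally finite measure on $\C$. We use the product topology
for $\omega$, convergence in measure on bounded sets for $F$, and vague convergence for
$\lambda$. Translation by $1$ defines a homeomorphism $T$ of $X(Y)$.

\begin{lem}\label{l:compact}
A sequence $(\omega^\nu,F_\nu,\lambda_\nu)$ in $X(Y)$ with $\sup_\nu\lambda_\nu(D_R)<\infty$ for
every $R$ has a subsequence converging in $X(Y)$.
\end{lem}

\textit{Proof.} We may assume that $\omega^\nu\to\omega$, that $\lambda_\nu\to\lambda$, and that
each $c_j(F_\nu)$ is eventually a constant $b_j$. By a diagonal argument it suffices to work in
one disc $D_R$. Harmonic functions there are real parts of holomorphic ones, so $F_\nu$ has a
holomorphic lift on $D_R$ with
\begin{equation*}
\log\|f_\nu(z)\|=\int_{D_R}\log|z-a|\,d\mu_{F_\nu}(a).
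\end{equation*}
These potentials are uniformly bounded above and bounded in $L^2(D_R)$. By Montel's theorem a
subsequence $f_\nu$ converges locally uniformly to some $f$. The $L^2$ bound gives $f\not\equiv0$
and $\log\|f_\nu\|\to\log\|f\|$ in $L^1$. The curve $F$ defined by $f$ has values in $Y$, we have
$F_\nu\to F$ off the zeros of $f$, and $\mu_{F_\nu}\to\mu_F+\sum_a\ord_a(f)\delta_a$.

For an integer $j\in D_R$, the maps $(z-j)^{b_j}A_jf_\nu$ are eventually holomorphic at $j$.
They converge uniformly on a small circle around $j$, so their limit is holomorphic at $j$ too.
This says that $c_j(F)\leq b_j+\ord_j(f)$. Therefore $\lambda\geq\lambda_\omega(F)$ on $D_R$.
$\Box$

\smallskip
In particular $X(Y)$ is closed in a Polish space. By Markov's inequality and Prokhorov's theorem,
a sequence of probability measures on $X(Y)$ has a weakly convergent subsequence if the
expectations of $\lambda(D_R)$ are bounded for each $R$. The quantities $F(z)$ and $\mu_F$ are
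Borel functions on $X(Y)$, since $F$ is recovered pointwise from its averages over small discs.

Let $S=\{0\leq\mathrm{Re}\,z<1\}$. The \textit{cost} of a $T$-invariant probability measure on
$X(Y)$ is the expectation of $\lambda(S)$. By invariance it equals
\begin{equation*}
\sup_{h>0}\ \mathbb{E}\int\psi_h\,d\lambda,\qquad
\psi_h(z)=(1-|\mathrm{Re}\,z|)_+\,(1-|\mathrm{Im}\,z|/h)_+ ,
\end{equation*}
so it is lower semicontinuous.

Until the end of Section 2.3, fix an ergodic shift-invariant probability measure $P$ on
$\cH^\Z$. Let $\kappa(Y)$ be the infimum of the costs of invariant measures under which $\omega$
has law $P$. Constant curves show that it is finite, and the preceding remarks show that it is
attained. Almost every ergodic component of a minimizer again has marginal $P$, so there is an
\textit{ergodic minimizer}. Put $\kappa_i=\kappa(\Gr_i)$ for $0\leq i\leq r$, so that
$\kappa_0=0$.

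The number $\kappa(Y)$ also gives a bound for individual curves. Let $L$ run through a sequence
tending to infinity. Call patterns $\omega^L$ \textit{equidistributed} if, for all $a<b$, the
uniform distribution on the shifts $T^j\omega^L$ with $aL\leq j<bL$ tends to $P$.

\begin{lem}\label{l:local}
Let $\omega^L$ be equidistributed and let $F_L$ be any curves in $Y$. For every continuous
$\varphi\geq0$ with compact support in $\C$,
\begin{equation*}
\liminf_{L\to\infty}\frac1L\int\varphi(z/L)\,d\lambda_{\omega^L}(F_L)\geq
\kappa(Y)\int_\R\varphi(x)\,dx.
\end{equation*}
\end{lem}

\textit{Proof.} Write $\lambda_L=\lambda_{\omega^L}(F_L)$. It suffices to show that
$\liminf\lambda_L(L\Pi)/((b-a)L)\geq\kappa(Y)$ for each rectangle
$\Pi=\{a<\mathrm{Re}\,z<b,\ |\mathrm{Im}\,z|<d\}$. Pass to a subsequence on which this ratio has
a finite limit $\kappa'$. Let $Q_L$ be uniform on the triples $T^j(\omega^L,F_L,\lambda_L)$ with
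$aL+\sqrt L\leq j\leq bL-\sqrt L$. For fixed $R$ and large $L$, the discs $j+D_R$ lie in $L\Pi$
and cover each point at most $2R+1$ times. So the $Q_L$ have a limit point, which is invariant
and has marginal $P$. Its cost is at most $\kappa'$ because $\sum_j\psi_h(z-j)\leq1$. Hence
$\kappa'\geq\kappa(Y)$. $\Box$

\smallskip
By the ergodic theorem, for $P$-almost every $\omega$ the constant sequence $\omega^L=\omega$ is
equidistributed. For such an $\omega$, every $Y$ and every curve $F$ in $Y$ satisfy
\begin{equation}\label{e:lower}
\lambda_\omega(F)(D_R)\geq(2\kappa(Y)-o(1))R,\qquad h_R(F)\geq(2\kappa(Y)-o(1))R.
\end{equation}

%
%
\subsection{Periodicity of Extremal Curves}

Let $i$ be the largest index in $\{1,\dots,r\}$ that minimizes $\kappa_i/i$. Then
\begin{equation}\label{e:convex}
\kappa_{i-s}+\kappa_{i+s}>2\kappa_i\qquad(1\leq s\leq\min(i,r-i)).
\end{equation}
If $i<r$, let $Y^*$ be the compact set of all points $[f\otimes v\otimes v']$, where $v,v'$ are
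Pl\"ucker vectors of subspaces $V,V'\in\Gr_i$ and
\begin{equation*}
0\neq f\in\Lambda^{i-1}V\otimes(\C^r\wedge v')\subset\Lambda^{i-1}\C^r\otimes\Lambda^{i+1}\C^r.
\end{equation*}
Such an $f$ encodes a nonzero linear map $V\to\C^r/V'$.

\begin{lem}\label{l:gap}
If $i<r$, then $\kappa(Y^*)>4\kappa_i$.
\end{lem}

\textit{Proof.} A typical triple $(\omega,F,\lambda)$ for an ergodic minimizer on $X(Y^*)$
satisfies $h_R(F)\leq(2\kappa(Y^*)+o(1))R$, and (\ref{e:lower}) applies to its pattern. Write
$F=[f\otimes v\otimes v']$ with entire $f,v,v'$. We do linear algebra over the field of
meromorphic functions. Let $s$ be the rank of the tensor $f$, so $1\leq s\leq\min(i,r-i)$.
Contraction with $v$ identifies the dual of $V$ with $\Lambda^{i-1}V$. Hence for a suitable basis
of $V$ we can write
\begin{equation*}
v=e_1\wedge\dots\wedge e_s\wedge u,\qquad f=\sum_{a=1}^sx_a\otimes(y_a\wedge v'),
\end{equation*}
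where $u$ is decomposable of degree $i-s$, the $y_a$ are vectors, and $x_a$ is obtained from $v$
by deleting the factor $e_a$. The $y_a$ are independent modulo $V'$, so
$u'=y_1\wedge\dots\wedge y_s\wedge v'$ is nonzero.

Fix $z$ away from the zeros and poles of these objects, and take any inner product on $\C^r$.
Let $\Gamma$ be the Gram matrix of the projections of $e_1,\dots,e_s$ orthogonal to the subspace
of $u$. Then $\|v\|^2=\|u\|^2\det\Gamma$, and the Gram matrix of the $x_a$ is $\|u\|^2$ times the
matrix of $(s-1)$-minors of $\Gamma$. Its determinant is therefore $\|u\|^2\|v\|^{2s-2}$.
Projecting the $y_a$ orthogonally to $V'$, we see that the Gram determinant of the
$y_a\wedge v'$ is $\|u'\|^2\|v'\|^{2s-2}$. The product of the two determinants is the product of
the squares of the $s$ nonzero singular values of $f$. Consequently
\begin{equation*}
\|u\|\,\|u'\|\,(\|v\|\,\|v'\|)^{s-1}\leq\|f\|^s .
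\end{equation*}
Lemma \ref{l:basic} now gives
$s\,h_R(f)\geq h_R(u)+h_R(u')+(s-1)(h_R(v)+h_R(v'))-O(1)$. We have
$h_R(F)=h_R(f)+h_R(v)+h_R(v')$, so applying (\ref{e:lower}) to $u,u',v,v'$ yields
\begin{equation*}
\kappa(Y^*)\geq4\kappa_i+(\kappa_{i-s}+\kappa_{i+s}-2\kappa_i)/s.
\end{equation*}
The lemma follows from (\ref{e:convex}). $\Box$

\begin{thr}\label{t:periodic}
Let $i$ be as above and let $Q$ be an ergodic minimizer on $X(\Gr_i)$. With positive
$Q$-probability, the curve $V$ satisfies $V(z+\tau)\equiv V(z)$ for some integer $\tau\geq1$.
\end{thr}

\textit{Proof.} The case $i=r$ is trivial. Let $i<r$, put $g=\kappa(Y^*)-4\kappa_i>0$, and
suppose that almost surely $V$ has no such period.

\smallskip
\textit{Step 1: The distance between two curves.} Let $(\omega,V,\lambda)$ and
$(\omega',V',\lambda')$ be triples with $V\not\equiv V'$, and let $v,v'$ be entire lifts without
zeros. For a basis $(e_a)$ of $\C^r$, let $\iota_a$ be contraction with the $a$th dual basis
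vector, and put
\begin{equation*}
f=\sum_{a=1}^r\iota_av\otimes(e_a\wedge v'),\qquad\theta=\frac{\|f\|}{\|v\|\,\|v'\|}.
\end{equation*}
The tensor $f$ does not depend on the basis. An orthonormal basis whose first $i$ vectors span
$V(z)$ gives $\theta(z)^2=\sum_{a\leq i}\mathrm{dist}(e_a,V'(z))^2$. So $\theta\leq\sqrt r$ for
every inner product. Also $\sqrt2\,\theta(z)$ is the Hilbert-Schmidt distance between the
orthogonal projections onto $V(z)$ and $V'(z)$, so $\theta$ is given by a metric on $\Gr_i$.
In particular $f\not\equiv0$, and $F=[f\otimes v\otimes v']$ is a curve in $Y^*$. By Lemma
\ref{l:basic},
$\Delta\log\theta\geq\lambda_\omega(F)-2\lambda_\omega(V)-2\lambda_\omega(V')$.

Call $(\cod(W,H))_{H\in\cH}$ the \textit{type} of $W\in\Gr_i$. There are finitely many types. Let
$B$ be the set of integers $j$ at which $V(j)$ and $V'(j)$ have different types. For $j\notin B$
we have $\cod(V'(j),\omega_j)=\cod(V(j),\omega_j)$, and therefore
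\begin{equation}\label{e:key}
\Delta\log\theta\geq\lambda_\omega(F)-\sigma-2r\sum_{j\in B}\delta_j,
\end{equation}
where $\sigma=2\mu_V+2\mu_{V'}+4\sum_j\cod(V(j),\omega_j)\delta_j$.

\smallskip
\textit{Step 2: An estimate for the Green function.} For $-1<y<1$ let
$G(z,y)=\log|\frac{1-zy}{z-y}|$ if $|z|<1$, and $G(z,y)=0$ otherwise. Put $d=1-|y|$. Direct
integration gives
\begin{equation*}
\int_{-1}^1G(x,y)\,dx=\frac{1-y^2}{y}\log\frac{1+y}{1-y}
\geq\max\Big(2d,\ 2d\log\frac1d\Big)\geq d\log\frac ed ,
\end{equation*}
with the value $2$ at $y=0$. For real $x$ we have
$G(x,y)\leq\log(1+\frac{2d}{|x-y|})\leq(\frac{2d}{|x-y|})^{1/2}$. So if $0\leq\beta\leq1$ and
$\int\beta\leq\epsilon$, then $\int G(x,y)\beta(x)\,dx\leq4\sqrt{d\epsilon}$. The ratio of
$\sqrt{d\epsilon}$ to $d\log(e/d)$ tends to $0$ with $\epsilon$, uniformly for
$\epsilon/4\leq d\leq1$, as one sees by treating $d\leq\sqrt\epsilon$ and $d>\sqrt\epsilon$
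separately. Thus we can fix $0<\epsilon<\min(1,g/r)$ such that, for all these $\beta$,
\begin{equation}\label{e:green}
\int_{-1}^1G(x,y)(g-2r\beta(x))\,dx\geq\frac{g\epsilon}{8}
\qquad\textnormal{whenever }|y|\leq1-\frac\epsilon4 .
\end{equation}

\textit{Step 3: Good triples.} There are $0<\eta<1$ and a set $\cR\subset X(\Gr_i)$ with
$Q(\cR)>1-\epsilon/32$, such that any two triples in $\cR$ with $0\in B$ satisfy
$\theta\geq\eta$ on $[0,\eta]$. To see this, choose a compact subset of each type class so that
$V(0)$ lies in their union with probability greater than $1-\epsilon/64$. These compact sets are
at mutual distance at least $3\eta_0$ for some $\eta_0>0$. For small $\eta\leq\eta_0$, with
probability greater than $1-\epsilon/64$ the point $V(x)$ stays within $\eta_0$ of $V(0)$ for
$0\leq x\leq\eta$. Let $\cR$ be the intersection of the two events.

Consider the following countably many integrable functions: the indicator of $\cR$, the
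indicators of the cylinder sets of $\cH^\Z$, the function $\cod(V(0),\omega_0)$, and
$\mu_V(S\cap\{|\mathrm{Im}\,z|\geq h\})$ for $h=0,1,2,\dots$. By the theorems of Birkhoff and
Egorov, there is a set $\cG$ of positive measure on which the forward and backward ergodic
averages of each of them converge uniformly. We may assume that no curve in $\cG$ has an integer
period. Now let $L\to\infty$, and choose for each $L$ any two triples in $\cG$. Their patterns are
then equidistributed. Since the expectation of $\mu_V(S)+\cod(V(0),\omega_0)$ is at most
$\kappa_i$, we also have
\begin{equation}\label{e:sigma}
\limsup_{L\to\infty}\frac1L\int\varphi(z/L)\,d\sigma\leq4\kappa_i\int_\R\varphi(x)\,dx
\end{equation}
for every continuous $\varphi\geq0$ with compact support.

\smallskip
\textit{Step 4: Choice of scale.} Given $N$, divide $\cG$ into finitely many parts according to
the types of $V(j)$ for $|j|\leq N$. By Poincar\'e recurrence, some part contains a triple
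together with one of its translates by $T^\tau$, $\tau\geq1$. For this pair $V\not\equiv V'$ and
$B\cap[-N,N]=\varnothing$.

Some positive integer $L$ satisfies $|B\cap[-L,L]|\geq\epsilon L$. Otherwise (\ref{e:lower}),
(\ref{e:key}) and (\ref{e:sigma}) would give
$(\Delta\log\theta)(D_R)\geq(2g-2r\epsilon-o(1))R$, and by Jensen's formula $\theta$ would be
unbounded. Take the least such $L$. Then $L>N$ and $|B\cap[-L,L]|\leq\epsilon L+2$.

Let $N\to\infty$, the pair of triples varying with $N$. Along a subsequence the measures
$\frac1L\sum_{j\in B,\,|j|\leq L}\delta_{j/L}$ converge to $\beta(x)\,dx$, where
$0\leq\beta\leq1$ and $\int\beta=\epsilon$. Put
\begin{equation*}
K_L=\{y\in\R\mid |y|\leq1-\epsilon/4,\ \theta(Ly)\geq\eta\}.
\end{equation*}
At most $\epsilon L/2+4$ elements $j$ of $B\cap[-L,L]$ satisfy $|j|>(1-\epsilon/4)L-1$. For at
most $\epsilon L/8+o(L)$ of them, $T^j$ takes one of the two triples outside $\cR$. For large $L$
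at least $\epsilon L/4$ elements remain, and each gives an interval $[j/L,(j+\eta)/L]$ in $K_L$.
So $K_L$ has Lebesgue measure at least $\eta\epsilon/4$.

\smallskip
\textit{Step 5: The contradiction.} For $y\in K_L$, the Poisson-Jensen formula in $D_L$ gives
$\int G(z/L,y)\,d(\Delta\log\theta)\leq\log(\sqrt r/\eta)$. Putting
$\varphi_L(z)=\int_{K_L}G(z,y)\,dy$, we obtain
\begin{equation}\label{e:upper}
\limsup_{L\to\infty}\frac1L\int\varphi_L(z/L)\,d(\Delta\log\theta)\leq0 .
\end{equation}
The functions $\varphi_L$ are nonnegative and vanish outside $D_1$. They are equicontinuous,
because $z\mapsto G(z,\cdot)$ is a continuous map into $L^1[-1+\epsilon/4,1-\epsilon/4]$. So we
may assume that $\varphi_L\to\varphi$ uniformly.

Insert (\ref{e:key}) into (\ref{e:upper}). For the term $\lambda_\omega(F)$, apply Lemma
\ref{l:local} to $(\varphi-a)_+$, which is eventually at most $\varphi_L$, and let $a\downarrow0$.
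The other two terms have mass $O(L)$ in $D_L$, so in them $\varphi_L$ may be replaced by
$\varphi$. Using (\ref{e:sigma}) and then (\ref{e:green}), we find that the left side of
(\ref{e:upper}) is at least
\begin{equation*}
\int_{-1}^1\varphi\,(g-2r\beta)\,dx=\lim_{L\to\infty}\int_{K_L}\int_{-1}^1
G(x,y)(g-2r\beta(x))\,dx\,dy\geq\frac{\eta\epsilon}{4}\cdot\frac{g\epsilon}{8}>0 .
\end{equation*}
This contradiction proves the theorem. $\Box$

%
%
\subsection{From Codewords to Periodic Curves}

Write $\mathrm{e}(z)=\exp(2\pi\sqrt{-1}\,z)$ and $\zeta=\mathrm{e}(1/n)$. Given subspaces
$H_j\in\cH$ for $j\in\Z/n\Z$, a \textit{complex solution} is a nonzero vector $\Phi\in\C[x]^r$
with $\Phi(\zeta^j)\in H_j$ for all $j$. Its degree is the largest degree of a coordinate.

\begin{lem}\label{l:galois}
Suppose that the members of $\cH$ are defined over $\Q$. Let $n\to\infty$ along a sequence such
that every positive integer divides either all but finitely many $n$ or only finitely many $n$.
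Let $\cD$ be the set of integers of the first kind. For each $n$ let subspaces $H_j$ and a complex
solution of degree at most $(\delta+o(1))n$ be given, and suppose that the proportion of $j$ with
$H_j=H$ tends to $\pi_H$ for every $H\in\cH$. Then there are a pattern $\omega$, an index
$i\geq1$ and a curve $V$ in $\Gr_i$ with a positive integer period, such that

(1) $\lambda_\omega(V)(D_R)\leq(2i\delta+o(1))R$;

(2) for $H\in\cH$ and a root of unity $\gamma$, the mean
$\frac{1}{2R}\sum_{|j|<R,\ \omega_j=H}\gamma^j$ tends to $\pi_H$ if $\gamma=1$, and to $0$ if the
order of $\gamma$ is not in $\cD$.
\end{lem}

\textit{Proof.} The conditions on the solution $\Phi$ are linear over $\Q(\zeta)$, so we may take
its coefficients in this field. Choose a unit $a$ and a residue $b$ modulo $n$, uniformly and
independently. Apply the automorphism $\zeta^a\mapsto\zeta$ to the coefficients of
$\Phi(\zeta^bx)$ and call the result $\Psi$. The automorphism preserves each member of $\cH$, so
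$\Psi(\zeta^j)\in H_{b+aj}$. Put
\begin{equation*}
\omega_j=H_{b+aj},\qquad v(z)=\Psi(\mathrm{e}(z/n)),\qquad\lambda=\Delta\log\|v\| .
\end{equation*}
At an integer $j$, either $v(j)$ spans a line in $\omega_j$, or $v(j)=0$ and $\lambda$ has an
atom of mass at least $1$. Hence $(\omega,[v],\lambda)\in X(\Gr_1)$. Replacing $b$ by $b+a$
translates this triple by $1$, so its law is invariant. The measure $\Delta\log\|\Psi\|$ has total
mass $\deg\Phi$, and $z\mapsto\mathrm{e}(z/n)$ is injective on $\{0\leq\mathrm{Re}\,z<n\}$. So
the cost is at most $(\deg\Phi)/n$. Along a subsequence these laws converge to an invariant
measure $Q_1$ of cost at most $\delta$.

We claim that (2) holds $Q_1$-almost surely. Expand the indicator of $\{j\mid H_j=H\}$ in the
characters of $\Z/n\Z$. Let $m_d$ be the sum of the squared moduli of the coefficients of the
characters of order $d$. Then $\sum m_d\leq1$, $m_1\to\pi_H^2$, and $m_d=0$ unless $d\mid n$.
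Averaging over $b$ and then over $a$ gives
\begin{equation*}
\Pr(\omega_0=\omega_j=H)=\sum_dm_d\,\rho_d(j),
\end{equation*}
where $\rho_d(j)$ is the mean of $\gamma^j$ over the primitive $d$th roots of unity. The formula
for Ramanujan sums gives $|\rho_d(j)|\leq1/\phi(d/\gcd(d,j))$, with $\phi$ Euler's function. For
fixed $j\neq0$ this tends to $0$ as $d\to\infty$. So along a subsequence on which each $m_d$
converges, we may pass to the limit term by term for $j\neq0$.

Under $Q_1$, the spectral measure of the process $1_{\{\omega_j=H\}}$ is therefore a combination
of Lebesgue measure and the uniform measures on the primitive $d$th roots of unity with
$d\in\cD$. Its mass at $1$ is $\pi_H^2$. By the ergodic theorem the means in (2) converge almost
surely and in $L^2$, and the second moment of the limit is the spectral mass at $\gamma$. This
mass is $0$ if the order of $\gamma$ is not in $\cD$. For $\gamma=1$ the limit has expectation
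$\pi_H$, hence variance $0$. The claim follows.

Choose an ergodic component of $Q_1$ that has cost at most $\delta$ and satisfies (2) almost
surely, and let $P$ be the law of $\omega$ under it. For this $P$ we have $\kappa_1\leq\delta$,
so the index $i$ of Theorem \ref{t:periodic} satisfies $\kappa_i\leq i\delta$. Under an ergodic
minimizer on $X(\Gr_i)$, both (1) and (2) hold almost surely, and $V$ is periodic with positive
probability. $\Box$

\smallskip
The size of the field enters only through the next lemma. From now on each $H_j$ is defined by
equations of the form $x_a=x_b$, where $1\leq a<b\leq r+1$ and $x_{r+1}$ stands for $0$. The same
equations make sense over $\F_q$.

\begin{lem}\label{l:lift}
Let $n\geq r$, $\eta>0$ and $q_0>n^{rn/\eta}$. Suppose that a nonzero $\Phi\in\F_q[x]^r$ of degree
less than $k$ satisfies the equations of $H_j$ at $\alpha^j$ for all $j$. Then there is a complex
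solution of degree at most $k-1+\eta n$.
\end{lem}

\textit{Proof.} Put $K=k-1+\lfloor\eta n\rfloor$. If $K\geq n$, take $(x^n-1,0,\dots,0)$.
Otherwise the conditions on a vector of degree at most $K$ form a linear system in
$N=r(K+1)\leq rn$ unknowns, with coefficients $0$ or $\pm\zeta^l$. Suppose that it has no nonzero
solution. Then some $N\times N$ submatrix $M$ is nonsingular. By Hadamard's inequality, the norm
of $\det M\in\Z[\zeta]$ has absolute value at most $N^{Nn/2}\leq n^{rn^2}$.

The kernel $\mathfrak{p}$ of the homomorphism $\Z[\zeta]\to\F_q$, $\zeta\mapsto\alpha$, is a prime
ideal of norm $q_0$. The vectors $x^l\Phi$ with $0\leq l\leq\lfloor\eta n\rfloor$ show that $M$
has corank at least $\lfloor\eta n\rfloor+1$ modulo $\mathfrak{p}$. By the Smith normal form over
the localization at $\mathfrak{p}$, this power of $\mathfrak{p}$ divides $\det M$. Thus
$q_0^{\eta n}\leq n^{rn^2}$, contrary to the assumption. $\Box$

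%
%
\subsection{Lengths Not Divisible by $w_1w_2$}

\textit{Proof of Theorem \ref{t:main}.} Put $m=w_1w_2$ and $r=w_1+w_2-1$. Let $\cH$ consist of
the $m$ hyperplanes $x_a=x_b$ with $a\leq w_1<b\leq r+1$, and let $\ell_H=x_a-x_b$ be the form
defining $H$. Since $w_1,w_2\geq2$, every edge of the complete bipartite graph $K_{w_1,w_2}$ lies
on a $4$-cycle. So each $\ell_H$ is a linear combination of the others. Together they span the
dual of $\C^r$.

Suppose that the statement on separation fails for a sequence $c\to0$. Each counterexample gives
polynomials $f_1,\dots,f_{r+1}$ of degree less than $k$, with repetitions allowed inside a
coalition, such that $f_a\neq f_b$ for $a\leq w_1<b$ and at each $\alpha^j$ one such pair agrees.
Let $H_j$ be the corresponding hyperplane. Each hyperplane occurs at most $k-1$ times, and
$m\nmid n$, so
\begin{equation*}
n+1\leq m(k-1)<n+mcn .
\end{equation*}
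It follows that $n\to\infty$ and that each hyperplane occurs with frequency tending to $1/m$.
Lemma \ref{l:lift}, applied to $(f_a-f_{r+1})_{a\leq r}$ with $\eta=rc$, gives complex solutions
of degree at most $(1/m+o(1))n$. After passing to a diagonal subsequence, Lemma \ref{l:galois}
applies with $\delta=\pi_H=1/m$. It provides $\omega$, $i$ and a periodic curve $V$. Let $v$ be
an entire lift of $V$ without zeros.

For a set $J$ of $i$ hyperplanes, let $p_J$ be the entire function obtained by pairing $v$ with
$\bigwedge_{H\in J}\ell_H$. Call $J$ a \textit{basis} if $p_J\not\equiv0$, that is, if its forms
are a basis of the dual of $V$ over the meromorphic functions. For a basis $J$ and $j\in\Z$ put
\begin{equation*}
e_J(j)=\ord_jp_J+\cod(V(j),\omega_j)-1_{\{\omega_j\in J\}} .
\end{equation*}
This integer is nonnegative, since $\omega_j\in J$ and $V(j)\subset\omega_j$ force $p_J(j)=0$.
The function $|p_J|/\|v\|$ is bounded, so Jensen's formula and Lemma \ref{l:galois}(1) give
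\begin{equation*}
\int_1^R\sum_{|j|<\rho}\big(\ord_jp_J+\cod(V(j),\omega_j)\big)\frac{d\rho}{\rho}
\leq h_R(V)+O(1)\leq\Big(\frac{2i}{m}+o(1)\Big)R .
\end{equation*}
The set $\{j\mid\omega_j\in J\}$ has density $i/m$. Hence
$\int_1^R\sum_{|j|<\rho}e_J(j)\,d\rho/\rho=o(R)$. The inner sum is nondecreasing in $\rho$, so it
is $o(\rho)$. Thus $e_J(j)=0$ outside a set of density zero.

Take a basis $J$ and $H\in J$. The forms other than $\ell_H$ still span, so there is a basis
$J'=(J\setminus\{H\})\cup\{H'\}$ with $H'\notin J$. Outside a set of density zero,
\begin{equation*}
\ord_jp_J-\ord_jp_{J'}=1_{\{\omega_j=H\}}-1_{\{\omega_j=H'\}} .
\end{equation*}
The quotient $p_J/p_{J'}$ depends only on $V$, so the left side is periodic in $j$. Therefore
$\{j\mid\omega_j=H\}$ differs from a periodic set $Z$ by a set of density zero. By Lemma
\ref{l:galois}(2), $Z$ has density $1/m$, and its finite Fourier expansion involves only roots of
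unity with orders in $\cD$. As $\cD$ is closed under least common multiples, $Z$ has a period
$\tau\in\cD$. Its density is a multiple of $1/\tau$, so $m\mid\tau$. Hence $m\mid n$ for all large
$n$ in our sequence, a contradiction.

Now let $w_1=w_2=w$. Decreasing $c$, we may assume that $(w^2-1)(k-1)<n$. Suppose that a word $y$
has parent sets with no common member. Then each member of a parent set is missing from another
parent set, so it agrees with $y$ in at most $w(k-1)$ coordinates. Take a parent set $U$, a
codeword $u\in U$, and a parent set $U'$ that omits $u$. By separation there is $u'\in U\cap U'$.
The members of $U\setminus\{u\}$, among them $u'$, account for at most $(w-1)w(k-1)$ coordinates
of $y$. In every other coordinate $u$ agrees with a member of $U'\setminus\{u'\}$, and this
happens at most $(w-1)(k-1)$ times. So $n\leq(w^2-1)(k-1)$, a contradiction. $\Box$

%
%
\subsection{Lengths without Small Prime Factors}

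The combinatorial part of the next proof comes from list decoding. The partition inequality is
as in \cite{guo}, and the passage from partitions to subspaces follows Chen and Zhang \cite{cz}.

\smallskip
\textit{Proof of Theorem \ref{t:rough}.} Suppose that there are counterexamples in which the
least prime factor of $n$ tends to infinity. In each of them take $s\geq2$ minimal. We may assume
that $s$ is constant, and we put $r=s-1$. For $B\subset\{1,\dots,s\}$ let
$\mathrm{wt}(B)=\sum_j(|I_j\cap B|-1)_+$. The whole set has weight at least $r(k+\varepsilon n)$,
while $\mathrm{wt}(B)\leq(|B|-1)(k+\varepsilon n)$ for every nonempty proper subset. Consider a
partition into nonempty parts $B_0,\dots,B_d$ with $d\geq1$, and let $N_j$ be the number of parts
that meet $I_j$. Then
\begin{equation*}
\sum_j(N_j-1)_+=\mathrm{wt}(\{1,\dots,s\})-\sum_l\mathrm{wt}(B_l)\geq d(k+\varepsilon n).
\end{equation*}

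Let $H_j\subset\C^r$ be defined by $x_a=x_b$ for $a,b\in I_j$, and let $W\subset\C^r$ have
dimension $d\geq1$. The restrictions of $x_1,\dots,x_r$ and $x_s=0$ to $W$ are $s$ points that
affinely span the dual of $W$. Choose affine subspaces $M_0\subset\dots\subset M_d$ spanned by
some of these points, with $\dim M_l=l$. Let $B_l$ index the points in $M_l\setminus M_{l-1}$,
where $M_{-1}=\varnothing$. Points taken from distinct parts are affinely independent, so
$\cod(W,H_j)\geq(N_j-1)_+$. Therefore
\begin{equation}\label{e:const}
\sum_j\cod(W,H_j)\geq(k+\varepsilon n)\dim W\qquad\textnormal{for every }W .
\end{equation}

The $H_j$ lie in a finite family $\cH$ that depends only on $s$. Pass to a subsequence on which
$k/n\to\rho$ and the frequencies tend to limits $\pi_H$. Lemma \ref{l:lift}, applied to
$(f_a-f_s)_{a\leq r}$ with $\eta=\varepsilon/2$, allows us to use Lemma \ref{l:galois} with
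$\delta=\rho+\varepsilon/2$ and $\cD=\{1\}$. Let $\tau$ be a period of the resulting curve $V$. By
part (2) of that lemma, each $H$ has frequency $\pi_H$ in $\omega$ along every residue class
modulo $\tau$. Applying (\ref{e:const}) to the subspaces $V(0),\dots,V(\tau-1)$, we get
\begin{equation*}
\lim_{R\to\infty}\frac{1}{2R}\sum_{|j|<R}\cod(V(j),\omega_j)
=\frac1\tau\sum_{l=0}^{\tau-1}\sum_{H\in\cH}\pi_H\cod(V(l),H)\geq i(\rho+\varepsilon).
\end{equation*}
By part (1), the left side is at most $i(\rho+\varepsilon/2)$. This is a contradiction. $\Box$

\smallskip
\textit{Proof of Corollary \ref{c:rough}.} If the code is not separating, there are a word $y$
and at most $t=w_1+w_2$ codewords with $|I_j|\geq2$ for all $j$.

The same holds with $t=\lfloor(w+2)^2/4\rfloor$ if the code is not $w$-IPP, by the following
argument from \cite{barg}. Take a minimal family of parent sets $U_1,\dots,U_l$ of $y$ with empty
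intersection. For each $a$ some codeword lies in all of them except $U_a$. These $l$ codewords
are distinct, so the union has at most $l+l(w-l+1)\leq t$ members. If only one member agreed with
$y$ in some coordinate, it would lie in every $U_a$.

In both cases Theorem \ref{t:rough} gives $n<(t-1)(k+\varepsilon n)$, which proves the positive
statements.

Now let $k>\lceil\frac{n}{t-1}\rceil$, and note that $q>n\geq p_0$. Alon and Stav \cite{alon}
proved that a $w$-IPP code has at most $C(w)\,q^{\lceil n/(t-1)\rceil}$ codewords, where
$t=\lfloor(w+2)^2/4\rfloor$ and $C(w)$ depends only on $w$. This is less than $q^k$ once
$p_0\geq C(w)$. For separation we argue as in Theorem 6 of \cite{urr}. Distribute the evaluation
points among the $t-1$ edges of a spanning tree of $K_{w_1,w_2}$, at most $k-1$ to each edge.
Assign the zero polynomial to a root. To every other vertex assign the polynomial of its parent
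plus a scalar multiple of $\prod(x-\alpha^j)$, the product being over the points of the connecting
edge. If $p_0\geq t$, the scalars can be chosen to make all $t$ polynomials distinct. The two
sides of the tree then have a common descendant. $\Box$

%
%
\section{Conclusion and Further Works}

For long cyclic Reed-Solomon codes whose evaluation points generate a sufficiently large field,
the distance criterion for $(w_1,w_2)$-separation with $w_1,w_2\geq2$ is sharp exactly when
$w_1w_2\mid n$. If $n$ has no small prime factor, the largest separating rate is close to
$\frac{1}{w_1+w_2-1}$ instead. For $w_1=w_2=w$ this is about $w/2$ times the rate guaranteed by
the minimum distance.

The constants $c$ and $p_0$ come from a compactness argument, and we have no explicit values for
them. It would be useful to find the best $c$, and more generally the largest separating rate
for lengths that have small divisors but are not divisible by $w_1w_2$.

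Our results do not settle the questions of \cite{sil} and \cite{kim} for $n=q-1$. The assumption
on $q_0$ cannot be removed, but it is used only in Lemma \ref{l:lift}. A natural next step is to
decide whether Theorems \ref{t:main} and \ref{t:rough} hold over all prime fields whose size
exceeds a fixed power of $n$.

\end{document}
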